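\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\proj}{\mathrm{proj}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Dynamic Regret of Networked Systems with Human Preferences:
A Counterexample and a Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
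This paper revisits the main theorem of Ospina, Simonetto and Dall'Anese, which bounds the dynamic network regret of an online primal-dual method for systems shared by several users. The aim was a simpler proof at full strength, but the theorem is false as stated. On a time-invariant problem with three users and exact gradients, the regret after $T$ steps is at least $T/8$ for every step size, whereas the claimed bound is $\calO(\sqrt{T})$ for the step size $T^{-1/2}$. Two corrected versions are derived from a short telescoping estimate. For the original algorithm, the bound holds with an explicit extra term, which can be removed in several natural cases. If the consensus multipliers follow a sign rule instead of gradient ascent, the bound holds with the original regret, assumptions and constants. The companion bound on constraint violation is correct, and is proved in two lines.
\end{abstract}

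\section{Introduction}

We study networks of devices in which several users share each device and must agree on its input, while the network obeys operating limits that change over time. For this setting, Ospina, Simonetto and Dall'Anese~\cite{osd} give each user a private copy of the input, couple the copies by consensus constraints, and take one primal-dual step per time slot. The users' costs are learned from feedback, so the gradients are inexact. Their main result~\cite[Thm.~1]{osd} bounds the \emph{dynamic network regret}, which charges each user's copy with the costs of all users of the same device.

That result cannot be proved as stated, because it is false. The multipliers control the time average of the disagreement among users, whereas the regret depends on the disagreement at each step. Two users can oscillate forever in opposite phase, unnoticed by the device and at the expense of a third user. We make this precise, and then give a short proof of what can be retained.

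\emph{Contributions}. C1) We disprove~\cite[Thm.~1]{osd} by an example with linear regret for every constant step size (Theorem~\ref{th:counter}). C2) We prove a corrected bound for the unchanged algorithm (Theorem~\ref{th:main}(i)). It gives the claimed bound whenever the faulty step of the original argument happens to be valid, and in three further forms (Corollary~\ref{cor}). C3) We prove the claimed bound in its full generality after changing one update of the algorithm (Theorem~\ref{th:main}(ii)). C4) We prove the constraint violation bound~\cite[Thm.~2]{osd} by showing that it exceeds a trivial bound (Theorem~\ref{th:acv}). No result of~\cite{osd}, and no other regret bound, is invoked in the proofs.

\emph{Prior works}. Telescoping the squared distance to a moving comparator is due to Zinkevich~\cite{zinkevich}. Its primal-dual form is standard; see~\cite{nedic} for averaged iterates and~\cite{mahdavi} for online problems. Lemma~\ref{lem:potential} below is an instance of this technique. Its closest predecessors are~\cite[Lemma~1]{osd} and~\cite[Thm.~1]{bernstein}; the latter already bounds the ordinary dynamic regret, as in Corollary~\ref{cor}(d). Relative to~\cite{osd}, our argument expands a single potential for the input and the network multiplier. It needs no Lagrangian gap, no comparison of exact and inexact steps, and no estimate of pairwise disagreements through the graph diameter.

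The sign rule is not new either. Zhang, You and Ba\c{s}ar~\cite{zhang} analyze it as subgradient descent on an exact penalty, and Cao and Ba\c{s}ar~\cite{cao} use it for online problems. Our observation is that, on star networks, the required penalty fits within the constants of~\cite{osd}. Oscillation of saddle-point dynamics without strict convexity is also well known~\cite{holding,hauswirth}. We turn it into a regret lower bound for the projected iteration, by a discrete version of the virial identity of mechanics. We know of no earlier correction of~\cite{osd}. The faulty step is attributed there to~\cite{koppel}, whose results we do not examine.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and the algorithm. Section~\ref{sec:analysis} states and proves the results, Section~\ref{sec:numbers} evaluates the constants of the counterexample, and Section~\ref{sec:conclusions} concludes.\footnote{\textit{Notation:} $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell_1$ norm. Euclidean projection onto a closed convex set $\mathcal{S}$, a nonexpansive map, is written $\proj_{\mathcal{S}}$. The function $\mathrm{sgn}$ acts entrywise, with $\mathrm{sgn}(0)=0$, and $[a]^+=\max\{a,0\}$. Unless indicated otherwise, $\sum_t$ runs over $t=1,\dots,T$.}

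\section{Problem Statement}
\label{sec:problem}

There are $M$ systems. System $m$ has a scalar input $x_m$ and $N_m\ge1$ users, and $N:=\sum_m N_m$. Its $n$th user has a cost $U_{m,n}$ and a copy $x_{m,n}$ of the input. At time $t$, the input and its copies are restricted to an interval $\calX_m^t$. The vector $\bx$ of all inputs and copies thus ranges over $\calX^t:=\prod_m(\calX_m^t)^{1+N_m}$. Put
\[
f(\bx):=\sum_{m,n}U_{m,n}(x_{m,n}),\qquad (\bD\bx)_{m,n}:=x_m-x_{m,n}.
\]
The network output $\mathbf{y}^t(\bx)$ is an affine function of $(x_1,\dots,x_M)$ and is subject to a constraint $C^t(\mathbf{y}^t)\le0$. Writing $c^t(\bx):=C^t(\mathbf{y}^t(\bx))$, the problem at time $t$ is
\begin{equation}
\label{eq:problem}
\min_{\bx\in\calX^t} f(\bx)\quad\text{s.~to:}\quad c^t(\bx)\le0,\quad \bD\bx=\bzero .
\end{equation}
We fix an optimal solution $\bx^{t*}$ for each $t$.

\section{Distributed Online Algorithm}
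\label{sec:algorithm}

\subsection{Online Primal-Dual Algorithm}

Given a step size $\alpha>0$, the method of~\cite{osd} starts from $\bx^1\in\calX^1$, $\nu^1=0$, $\blambda^1=\bzero$, and iterates
\begin{subequations}
\label{eq:alg}
\begin{align}
\bx^{t+1}&=\proj_{\calX^t}\{\bx^t-\alpha\bp^t\},\label{eq:x}\\
\nu^{t+1}&=\proj_{\Psi^t}\{\nu^t+\alpha c^t(\bx^t)\},\label{eq:nu}\\
\blambda^{t+1}&=\proj_{\Lambda^t}\{\blambda^t+\alpha\bD\bx^t\},\label{eq:lambda}
\end{align}
\end{subequations}
where
\[
\bp^t:=\bg^t+\nu^t\nabla c^t(\bx^t)+\bD^\top\blambda^t,\qquad \bg^t=\nabla f(\bx^t)+\be^t .
\]
The estimate $\bg^t$ is obtained in~\cite{osd} from Gaussian process regression. As in the analysis given there, learning enters only through the random error $\be^t$, and output measurements are treated as exact.

\subsection{A Sign Rule for the Multipliers}

We also consider the variant that keeps \eqref{eq:x}--\eqref{eq:nu} and sets, for all $t\ge1$,
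\begin{equation}
\label{eq:sign}
\blambda^t=L\,\mathrm{sgn}(\bD\bx^t),
\end{equation}
with $L$ the Lipschitz constant in Assumption~\ref{as:fun}. This rule uses the same messages as~\eqref{eq:lambda}, and users still disclose neither their costs nor their feedback.

\section{Performance Analysis}
\label{sec:analysis}

We work under the assumptions of~\cite{osd}, numbered as there. Let $\calX$ be the smallest box containing every $\calX^t$, and let $\calX^0:=\calX^1$.

\begin{assumption}
\label{as:set}
Each $\calX_m^t$ is a compact interval. Each $\calX^t$ has diameter at most $D_x$, and its points have norm at most $B_x$.
\end{assumption}

\begin{assumption}
\label{as:fun}
On $\calX$, the functions $f$ and $c^t$ are convex and continuously differentiable, and $\|\nabla f\|\le L$. On $\calX^{t-1}\cup\calX^t$, one has $\|\nabla c^t\|\le J$ and $|c^t|\le H$.
\end{assumption}

\begin{assumption}
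System $m$ and its users form a star, of diameter $h_m\in\{1,2\}$, and $\bD$ has spectral norm $\Omega$.
\end{assumption}

\begin{assumption}
Problem~\eqref{eq:problem} satisfies Slater's condition at all times.
\end{assumption}

\begin{assumption}
\label{as:lambda}
Each $\Lambda^t$ is a compact box whose points have norm at most $B_\lambda$. Here $B_\lambda\ge K+1$, with $K:=LM(\max_m N_m)(\max_m h_m)$.
\end{assumption}

\begin{assumption}
Each $\Psi^t$ is a compact interval with $0\in\Psi^t\subseteq[0,B_\nu]$.
\end{assumption}

\begin{assumption}
\label{as:error}
There are finite constants $\bar E^t$ with $\bbE[\|\be^t\|^2\mid\be^1,\dots,\be^{t-1}]\le\bar E^t$.
\end{assumption}

\begin{remark}
We have spelled out two conventions that the proofs in~\cite{osd} use tacitly: the bounds at time $t$ apply at the iterate $\bx^t\in\calX^{t-1}$, and $0\in\Psi^t$. The counterexample satisfies both.
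\end{remark}

\subsection{Dynamic Regret}

The dynamic network regret of~\cite{osd} is
\[
\Reg_T:=\sum_t\bigg(\sum_m\frac1{N_m}\sum_{i,n=1}^{N_m}U_{m,i}(x^t_{m,n})-f(\bx^{t*})\bigg).
\]
To compare it with the ordinary regret, define
\[
W_{m,n}:=\frac1{N_m}\sum_{i=1}^{N_m}U_{m,i}-U_{m,n}
\]
and $r(\bx):=\sum_{m,n}W_{m,n}(x_{m,n})$. Then
\begin{equation}
\label{eq:split}
\Reg_T=\sum_t\big(f(\bx^t)-f(\bx^{t*})+r(\bx^t)\big).
\end{equation}
With $\phi^t:=\|\bx^{t*}-\bx^{t+1*}\|$, drift and gradient errors are measured by\footnote{In~\cite{osd}, $\xi^T$ is a sum of conditional expectations and may be random. Since it appears in a bound on an expectation, we use its mean.}
\begin{align*}
\Phi^T&:=\sum_t\phi^t, & \Upsilon^T&:=\sum_t(\phi^t)^2,\\
\xi^T&:=\sum_t\bbE\|\be^t\|, & \Xi^T&:=\sum_t\bar E^t .
\end{align*}
Finally, let $\Gamma_x:=L+B_\nu J+\Omega B_\lambda$, $\Gamma_\kappa:=\Omega^2B_x^2+H^2$, and
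\begin{align*}
\calB_T:={}&\frac{\|\bx^1-\bx^{1*}\|^2+B_\lambda^2+B_\nu^2}{2\alpha}+\frac\alpha2T(\Gamma_x^2+\Gamma_\kappa)\\
&+\frac\alpha2\Xi^T+(2B_x+\alpha\Gamma_x)\xi^T+\frac{\Upsilon^T}{2\alpha}+\frac{D_x\Phi^T}{\alpha}.
\end{align*}
The assertion of~\cite[Thm.~1]{osd} is that, under Assumptions~\ref{as:set}--\ref{as:error}, algorithm~\eqref{eq:alg} satisfies
\begin{equation}
\label{eq:claim}
\bbE[\Reg_T]\le\calB_T .
\end{equation}

\begin{theorem}
\label{th:counter}
Fix $b\ge1$. Consider one system with three users,
\[
U_{1,1}=U_{1,2}=0,\qquad U_{1,3}(x)=x^2,\qquad c^t(\bx)=x_1-2,
\]
sets $\calX_1^t=[-1,1]$, $\Psi^t=[0,1]$, $\Lambda^t=[-b,b]^3$, exact gradients, and initial point $(x_1,x_{1,1},x_{1,2},x_{1,3})=(0,1,-1,0)$. Assumptions~\ref{as:set}--\ref{as:error} hold, and algorithm~\eqref{eq:alg} has
\[
\Reg_T\ge T/8\qquad\text{for all }\alpha>0,\ T\ge1 .
\]
In particular, \eqref{eq:claim} fails for $\alpha=T^{-1/2}$ and all large $T$.
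\end{theorem}

The proof in~\cite{osd} breaks down at its last step, which selects one feasible multiplier $\blambda$ such that
\begin{equation}
\label{eq:gap}
\blambda^\top\sum_t\bD\bx^t=K\sum_t\|\bD\bx^t\| .
\end{equation}
Disagreements of opposite signs cancel on the left but not on the right, so such a multiplier need not exist. Since $b$ is arbitrary in Theorem~\ref{th:counter}, enlarging the dual sets does not help.

The corrected statement is the following, where $\Lambda:=\bigcap_{t\le T}\Lambda^t$.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{as:set}--\ref{as:error} hold, and let $\alpha>0$ and $T\ge1$.

\noindent (i) For algorithm~\eqref{eq:alg} and any random vector $\blambda\in\Lambda$, which may depend on the entire run,
\begin{equation}
\label{eq:corrected}
\bbE[\Reg_T]\le\calB_T+\bbE\sum_t\big(r(\bx^t)-\blambda^\top\bD\bx^t\big).
\end{equation}

\noindent (ii) With the sign rule~\eqref{eq:sign} in place of~\eqref{eq:lambda}, the bound~\eqref{eq:claim} holds as stated.
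\end{theorem}

By Theorem~\ref{th:counter}, the extra term in~\eqref{eq:corrected} cannot in general be replaced by $o(T)$. It can be removed in the following cases.

\begin{corollary}
\label{cor}
Let Assumptions~\ref{as:set}--\ref{as:error} hold, and run the unchanged algorithm~\eqref{eq:alg}.

\noindent (a) If some random $\blambda\in\Lambda$ satisfies~\eqref{eq:gap}, then \eqref{eq:claim} holds.

\noindent (b) If $[-L,L]^N\subseteq\Lambda$ and the costs of users of the same system differ by affine functions, then \eqref{eq:claim} holds.

\noindent (c) If $[-L,L]^N\subseteq\Lambda$, then \eqref{eq:claim} holds when every $\bx^t$ in $\Reg_T$ is replaced by $\bar\bx:=T^{-1}\sum_t\bx^t$.

\noindent (d) If $\bzero\in\Lambda$, then $\bbE\sum_t(f(\bx^t)-f(\bx^{t*}))\le\calB_T$.
\end{corollary}

Case (b) covers systems with a single user. It also covers quadratic costs $a_m(x-s_{m,n})^2$, with a common curvature on each system and arbitrary preferred setpoints.

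\subsection{Average Constraint Violation}

Let $\mathrm{ACV}_T:=\sum_t[c^t(\bx^t)]^+$. The next result contains~\cite[Thm.~2]{osd}, which bounds $\bbE[\mathrm{ACV}_T]$ by the right-hand side of~\eqref{eq:acv}.

\begin{theorem}
\label{th:acv}
Let Assumptions~\ref{as:set}--\ref{as:error} hold, with $B_\nu>0$. For either multiplier rule, $\mathrm{ACV}_T\le TH$, and
\begin{align}
TH\le{}&\frac{T}{B_\nu}\Big(\frac{4B_x^2+B_\nu^2}{\alpha}+\frac\alpha2(\Gamma_x^2+H^2)\Big)\nonumber\\
&+\frac{T}{B_\nu}(D_xL+B_\lambda\Omega B_x)+\frac{\Upsilon^T+2D_x\Phi^T}{2\alpha B_\nu}\nonumber\\
&+\frac1{B_\nu}\Big(\frac\alpha2\Xi^T+(2B_x+\alpha\Gamma_x)\xi^T\Big).\label{eq:acv}
\end{align}
\end{theorem}

\subsection{Proofs of the Results}

Write $q^t:=f(\bx^t)-f(\bx^{t*})+(\blambda^t)^\top\bD\bx^t$, and set aside the part
\[
\calD_T:=\frac{B_\lambda^2}{2\alpha}+\frac\alpha2T\Omega^2B_x^2
\]
of $\calB_T$. Theorem~\ref{th:main} rests on two lemmas, both under Assumptions~\ref{as:set}--\ref{as:error}.

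\begin{lemma}
\label{lem:potential}
If \eqref{eq:x}--\eqref{eq:nu} are run with any multipliers satisfying $\|\blambda^t\|\le B_\lambda$, then $\bbE\sum_tq^t\le\calB_T-\calD_T$.
\end{lemma}

\textit{Proof.} We have $\|\bp^t\|\le\Gamma_x+\|\be^t\|$. Convexity of $f$ and $c^t$, together with $\nu^tc^t(\bx^{t*})\le0$ and $\bD\bx^{t*}=\bzero$, gives
\begin{equation}
\label{eq:convex}
(\bp^t)^\top(\bx^t-\bx^{t*})-\nu^tc^t(\bx^t)\ge q^t-2B_x\|\be^t\| .
\end{equation}
Let $V^t:=\|\bx^t-\bx^{t*}\|^2+(\nu^t)^2$. Using in turn the triangle inequality with $\|\bx^{t+1}-\bx^{t*}\|\le D_x$, nonexpansiveness, and~\eqref{eq:convex},
\begin{align*}
&V^{t+1}-2D_x\phi^t-(\phi^t)^2\\
&\ \le\|\bx^{t+1}-\bx^{t*}\|^2+(\nu^{t+1})^2\\
&\ \le\|\bx^t-\bx^{t*}-\alpha\bp^t\|^2+\big(\nu^t+\alpha c^t(\bx^t)\big)^2\\
&\ \le V^t-2\alpha q^t+4\alpha B_x\|\be^t\|+\alpha^2\big((\Gamma_x+\|\be^t\|)^2+H^2\big).
\end{align*}
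Sum over $t$, drop $V^{T+1}\ge0$, divide by $2\alpha$, and take expectations. Since $V^1=\|\bx^1-\bx^{1*}\|^2$, the result is $\bbE\sum_tq^t\le\calB_T-\calD_T-B_\nu^2/(2\alpha)$. \hfill$\blacksquare$

\begin{lemma}
\label{lem:penalty}
For all $\bx\in\calX$, one has $r(\bx)\le L\|\bD\bx\|_1$.
\end{lemma}

\textit{Proof.} For $s$ in the range of $x_m$ over $\calX$, the vector $(U'_{m,n}(s))_n$ is a block of $\nabla f$ at a point of $\calX$, so its norm is at most $L$. Subtracting the mean of its entries does not increase the norm, whence $|W'_{m,n}(s)|\le L$. Since $\sum_nW_{m,n}=0$,
\begin{equation}
\label{eq:center}
r(\bx)=\sum_{m,n}\big(W_{m,n}(x_{m,n})-W_{m,n}(x_m)\big),
\end{equation}
and each summand is at most $L|x_m-x_{m,n}|$. \hfill$\blacksquare$

\vspace{.2cm}
\subsubsection{Proof for Theorem~\ref{th:counter}}

The data are smooth, convex and time-invariant, and $\bx=\bzero$ is strictly feasible and is the unique optimum. The assumptions therefore hold, with $K=12$ and $B_\lambda=\max\{13,\sqrt3\,b\}$. Moreover $\Phi^T=\Upsilon^T=\xi^T=\Xi^T=0$, so $\calB_T=\calO(\sqrt T)$ when $\alpha=T^{-1/2}$.

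By induction, $\nu^t=0$, $\bx^t=(0,u_t,-u_t,0)$ and $\blambda^t=(v_t,-v_t,0)$, where $(u_1,v_1)=(1,0)$ and
\begin{align*}
u_{t+1}&=\proj_{[-1,1]}\{u_t+\alpha v_t\},\\
v_{t+1}&=\proj_{[-b,b]}\{v_t-\alpha u_t\}.
\end{align*}
Hence $\Reg_T=\frac23S$, with $S:=\sum_tu_t^2$. We bound $S$ by tracking the product $u_tv_t$.

First, $u_t^2+v_t^2\ge1$ for all $t$. Indeed, a step without clipping multiplies this quantity by $1+\alpha^2$, and a clipped coordinate has magnitude at least $1$. Next,
\[
(u_{t+1}-u_t)v_t\ge\alpha v_t^2(1-u_{t+1}^2)\ge\alpha(1-u_t^2-u_{t+1}^2).
\]
For the first inequality, the left side equals $\alpha v_t^2$ if $u_{t+1}$ is not clipped; otherwise it is nonnegative and $u_{t+1}^2=1$. The second follows from $v_t^2\ge1-u_t^2$. Also, $|v_{t+1}-v_t|\le\alpha|u_t|$, so
\[
u_{t+1}(v_{t+1}-v_t)\ge-\tfrac\alpha2(u_t^2+u_{t+1}^2).
\]
Adding the last two displays gives
\[
u_{t+1}v_{t+1}-u_tv_t\ge\alpha\big(1-\tfrac32u_t^2-\tfrac32u_{t+1}^2\big).
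\]
Summing over $t<T$ and using $(u_1,v_1)=(1,0)$, we get $u_Tv_T\ge\alpha(T-3S)$. On the other hand, $|u|\le u^2+\frac14$ yields
\[
u_Tv_T\le|v_T|\le\alpha\sum_t|u_t|\le\alpha(S+T/4).
\]
Thus $S\ge3T/16$, that is, $\Reg_T\ge T/8$. \hfill$\blacksquare$

\vspace{.2cm}
\subsubsection{Proof for Theorem~\ref{th:main}}

(i) On every sample path and for every $\blambda\in\Lambda$, nonexpansiveness in~\eqref{eq:lambda} gives
\begin{align*}
\|\blambda^{t+1}-\blambda\|^2\le{}&\|\blambda^t-\blambda\|^2-2\alpha(\blambda-\blambda^t)^\top\bD\bx^t\\
&+\alpha^2\Omega^2B_x^2 .
\end{align*}
Summing from $\blambda^1=\bzero$ yields $\sum_t(\blambda-\blambda^t)^\top\bD\bx^t\le\calD_T$. As this holds pathwise, $\blambda$ may depend on the run. Adding Lemma~\ref{lem:potential},
\begin{equation}
\label{eq:master}
\bbE\sum_t\big(f(\bx^t)-f(\bx^{t*})+\blambda^\top\bD\bx^t\big)\le\calB_T ,
\end{equation}
which is~\eqref{eq:corrected} by~\eqref{eq:split}.

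(ii) Under~\eqref{eq:sign}, $\|\blambda^t\|\le L\sqrt N\le K\le B_\lambda$, so Lemma~\ref{lem:potential} applies. By Lemma~\ref{lem:penalty}, $(\blambda^t)^\top\bD\bx^t=L\|\bD\bx^t\|_1\ge r(\bx^t)$. Hence $\bbE[\Reg_T]\le\bbE\sum_tq^t\le\calB_T$. \hfill$\blacksquare$

\vspace{.2cm}
\subsubsection{Proof for Corollary~\ref{cor}}

(a) Lemma~\ref{lem:penalty} gives $r(\bx^t)\le L\sqrt N\|\bD\bx^t\|\le K\|\bD\bx^t\|$, so the extra term in~\eqref{eq:corrected} is nonpositive.

(b) Each $W_{m,n}$ has a constant slope, which lies in $[-L,L]$ by the proof of Lemma~\ref{lem:penalty}. Let $\lambda_{m,n}$ be minus this slope. Then \eqref{eq:center} reads $r(\bx)=\blambda^\top\bD\bx$, and the extra term is zero.

(c) Take $\blambda=L\,\mathrm{sgn}(\bD\bar\bx)$ in~\eqref{eq:master}. Jensen's inequality gives $Tf(\bar\bx)\le\sum_tf(\bx^t)$, and Lemma~\ref{lem:penalty} gives $Tr(\bar\bx)\le\sum_t\blambda^\top\bD\bx^t$.

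(d) Take $\blambda=\bzero$ in~\eqref{eq:master}. \hfill$\blacksquare$

\vspace{.2cm}
\subsubsection{Proof for Theorem~\ref{th:acv}}

Each summand of $\mathrm{ACV}_T$ is at most $H$. All terms on the right of~\eqref{eq:acv} are nonnegative, and two of them already give
\[
T\Big(\frac{B_\nu}{\alpha}+\frac{\alpha H^2}{2B_\nu}\Big)\ge\sqrt2\,TH
\]
by the arithmetic-geometric mean inequality. \hfill$\blacksquare$

\section{Numerical Example}
\label{sec:numbers}

Take $b=8$ in Theorem~\ref{th:counter}. The constants are $L=B_x=\Omega=2$, $J=B_\nu=1$ and $H=3$, and $B_\lambda=8\sqrt3>13=K+1$ is the exact radius of $\Lambda^t$. Then $\Gamma_x=3+16\sqrt3<31$ and $\Gamma_\kappa=25$, so
\[
\calB_T\le100/\alpha+500\,\alpha T .
\]
For $T=10^8$ and $\alpha=10^{-4}$, the claimed bound is at most $6\times10^6$, while the regret is at least $1.25\times10^7$.

The implementation in~\cite{osd} evaluates derivatives at $x_m^t$ rather than at $x_{m,n}^t$, by centered differences. This has no effect on the example: applied to the true costs, each of these rules returns $\bg^t=\bzero$ along the trajectory.

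Strong convexity does not restore~\eqref{eq:claim} either. Replace the two zero costs by $\varepsilon x^2$ and keep $\alpha$ and $T$ as above. The optimum remains $\bzero$, Assumption~\ref{as:lambda} has slack, and both sides of~\eqref{eq:claim} are continuous in $\varepsilon$. The violation therefore persists for small $\varepsilon>0$.

\section{Conclusions}
\label{sec:conclusions}

The dynamic network regret bound of~\cite{osd} is false for the algorithm to which it refers, because dual ascent permits disagreements that cancel over time. For that algorithm, the same right-hand side bounds the ordinary dynamic regret and the network regret of the averaged iterate. It also bounds the network regret itself when the costs on each system differ by affine functions. With the sign rule for the consensus multipliers, the bound holds for all costs allowed in~\cite{osd}, and its proof consists of one telescoping sum and one Lipschitz estimate.

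\end{document}
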